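\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\ad}{ad}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cnn}{\mathbb{C}^{n\times n}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Closest normal matrix found from every starting point}
\author{Claude}
\date{Autonomous unpublished manuscript}

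\begin{document}
\maketitle

\begin{abstract}
Optimization methods for the nearest normal matrix in the Frobenius norm may stop at local minimizers that are not global. We prove that this cannot happen on a neighborhood whose radius does not depend on the dimension. There is an absolute constant $c>0$ such that, if $A$ differs in spectral norm by at most $c\delta$ from a normal matrix with $\delta$-separated eigenvalues, then the problem has exactly one local minimizer. Moreover, every nonoptimal stationary point of the associated function on the flag manifold has a direction of negative curvature. For an arbitrary $A\in\Cnn$, we prove that every local minimizer is optimal within a factor $21\sqrt{k}$, where $k\le n$ is the size of the largest eigenvalue cluster of a nearest normal matrix. Both results are sharp up to the constants. We also give an explicit certificate of uniqueness, and a Jacobi-type method that, on an explicit neighborhood of the normal matrices, converges linearly to the global minimum from every starting point.
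\end{abstract}

\section{Introduction}

The \emph{distance to normality} of $A\in\Cnn$ is $\nu(A):=\min\{\nF{A-X}:XX^*=X^*X\}$. By the spectral theorem, $\nu(A)^2$ is the minimum over the unitary group $U(n)$ of
\begin{equation}\label{eq:f}
f_A(Q):=\nF{A-N(Q)}^2=\nF{A}^2-\nF{\diag(Q^*AQ)}^2,\qquad N(Q):=Q\diag(Q^*AQ)Q^*,
\end{equation}
where $\diag$ sets the off-diagonal entries to zero. This function descends to the flag manifold $\mathcal F_n=U(n)/U(1)^n$. Minimizing it amounts to finding the commuting Hermitian pair closest to a given Hermitian pair. We refer to \cite{Higham,NP} for surveys.

The formulation \eqref{eq:f} goes back to Causey \cite{Causey}. Gabriel \cite{Gabriel79,Gabriel} and Ruhe \cite{Ruhe} described the stationary points through a Hermitian Lagrange multiplier, and computed them by Jacobi-type methods related to that of Goldstine and Horwitz \cite{GH}. As Bierly \cite{Bierly} points out, Ruhe's analysis gives convergence to stationarity and conditions for local optimality, but not global optimality. Recently, Noferini and Zhukov \cite{NZ} and Bierly \cite{Bierly} minimized $f_A$ by Riemannian trust-region methods. It is proved in \cite{NZ} that a generic input has finitely many local minimizers, and that nonglobal ones occur already for $n=3$; more reliable starting points are posed there as a question for further work. Guarantees relative to $\nu(A)$ are known for particular choices of $Q$. A Schur basis is optimal within a factor $\sqrt n$ \cite{Laszlo}, and the randomized basis of He and Kressner \cite{HK} within a factor $O(n^{3.5})$ with constant probability. These results do not say when a local method solves the problem, nor how poor a local minimizer can be.

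We address both questions. For a normal matrix $M$ with eigenvalues $\mu_1,\dots,\mu_n$, let $\gap(M):=\min_{i\ne j}|\mu_i-\mu_j|$. Our main result, Theorem~\ref{thm:main}, says that the local minimizer is unique whenever
\[
\|A-M\|_2\le c\,\gap(M)\quad\text{for some normal $M$ with distinct eigenvalues},
\]
where $c>0$ is an absolute constant. On such inputs, any method that converges to second-order stationary points finds the nearest normal matrix, wherever it starts. The conclusion concerns the whole manifold, and the hypothesis allows $\nF{A-M}$ to be of order $\sqrt n\,\gap(M)$. For arbitrary inputs, Theorem~\ref{thm:ratio} and Example~\ref{ex:sharp} show that the worst ratio between a locally minimal distance and $\nu(A)$ is of order exactly $\sqrt n$, and that only eigenvalue clusters can make it large. To our knowledge, these are the first results that compare all local minimizers with the global one for nonnormal inputs of arbitrary size. They are in the spirit of landscape theorems for other nonconvex problems, such as \cite{Boumal16}.

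The paper is organized as follows. Section~\ref{sec:mult} derives bounds on the Lagrange multiplier from the second-order conditions. Section~\ref{sec:ratio} treats arbitrary inputs, and Section~\ref{sec:unique} proves uniqueness. Section~\ref{sec:real} concerns real matrices and Section~\ref{sec:alg} algorithms. Section~\ref{sec:concl} collects some open questions.

\section{Stationary points and their Lagrange multipliers}\label{sec:mult}

Throughout, $n\ge2$, $\ii=\sqrt{-1}$, $\ip XY=\Re\tr(Y^*X)$ and $\ad_XY=[X,Y]=XY-YX$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. A \emph{locally nearest} normal matrix is a local minimizer of $\nF{A-X}$ over the normal matrices. A \emph{second-order point} is a stationary point of $f_A$ with positive semidefinite Hessian.

We use two known facts. First, a normal $N$ is locally nearest if and only if every unitary $Q$ that diagonalizes $N$ satisfies $N(Q)=N$ and is a local minimizer of $f_A$; one such $Q$ suffices if $\gap(N)>0$ \cite[Theorem 2.2 and Remark 2.4]{NZ}. Second, by the Hoffman--Wielandt theorem \cite{HW}, the eigenvalues $d_i$ and $\mu_i$ of two normal matrices $D$ and $N$ can be ordered so that
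\begin{equation}\label{eq:HW}
\textstyle\sum_i r_i^2\le\nF{D-N}^2,\qquad r_i:=|d_i-\mu_i|.
\end{equation}

\subsection{The multiplier}

For Hermitian $H$, the operator $\ad_H$ is self-adjoint. Its norm is the spread
$s(H):=\lambda_{\max}(H)-\lambda_{\min}(H)\le\min\{2\|H\|_2,\sqrt2\nF H\}$. The quadratic form
\[
q_H(T):=\ip{[H,T]}{T}=\tr\bigl(H(TT^*-T^*T)\bigr)
\]
vanishes on normal matrices. Hence, for normal $N,X$ and skew-Hermitian $\Omega$,
\begin{equation}\label{eq:chord}
q_H(X-N)=-2\ip{[H,N]}{X-N},\qquad \ip{[H,N]}{[\Omega,N]}=0.
\end{equation}
The first identity is the expansion of $q_H(X)=0$ about $N$. The second is the derivative of $q_H(e^{t\Omega}Ne^{-t\Omega})=0$. If $A=N+[H,N]+R$, the first identity gives
\begin{equation}\label{eq:dual}
\nF{A-X}^2=\nF{A-N}^2-2\ip{R}{X-N}+\nF{X-N}^2+q_H(X-N)\quad\text{for all normal }X.
\end{equation}
In particular, if $R=0$ and $s(H)<1$, then $N$ is the unique nearest normal matrix. This is the usual argument of Lagrangian duality.

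Given $Q\in U(n)$, we write
\[
B=Q^*AQ=D+S,\qquad D=\diag(B),\qquad d_i=B_{ii}.
\]
When $Q$ is fixed we may assume $Q=I$, by applying the same unitary similarity to all matrices involved. Define a Hermitian matrix $H=H(Q)$, the \emph{multiplier} at $Q$, by $H_{ij}=0$ if $d_i=d_j$, and otherwise by
\begin{equation}\label{eq:H}
H_{ij}=\frac{h_{ij}}{\max\{1,2|h_{ij}|\}},\qquad
h_{ij}=\frac12\left(\frac{B_{ij}}{d_j-d_i}+\overline{\Bigl(\frac{B_{ji}}{d_i-d_j}\Bigr)}\right).
\end{equation}
Thus $\diag(H)=0$ and $|H_{ij}|\le1/2$. Let $\gamma(Q)$ be the largest decrease of $f_A$ obtainable by a \emph{plane rotation}, that is, a unitary transformation of two columns of $Q$. Lemma~\ref{lem:pair} is a quantitative form of the description of optimal bases due to Gabriel and Ruhe.

\begin{lemma}\label{lem:pair}
The matrix $R:=S-[H,D]$ satisfies $\nF R^2\le n^2\gamma(Q)$. If $Q$ is a second-order point, then $\gamma(Q)=0$, and hence $S=[H,D]$.
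\end{lemma}

\begin{proof}
Fix $i<j$ and consider the corresponding $2\times2$ principal submatrix of $B$. Shifting it by a multiple of $I$ and multiplying it by a unimodular scalar affects neither $H_{ij}$, nor $|R_{ij}|$ and $|R_{ji}|$, nor the decrease produced by a rotation. We may therefore take it to be $X+\ii Y$, with
\[
X=\begin{bmatrix}a&x\\ \bar x&-a\end{bmatrix},\qquad Y=\begin{bmatrix}0&y\\ \bar y&0\end{bmatrix},\qquad a\ge0.
\]
The rotations that diagonalize $X$ and $Y$ show that $\gamma(Q)\ge2|x|^2$ and $\gamma(Q)\ge2(|y|^2-a^2)$. If $a>0$, then $H_{ij}=-\ii y/(2\max\{a,|y|\})$. In all cases,
\[
|R_{ij}|^2+|R_{ji}|^2=2|x|^2+2\max\{|y|-a,0\}^2\le2\gamma(Q).
\]
Summing over $i<j$ proves the first claim.

Identify the traceless Hermitian $2\times2$ matrices with $\R^3$, on which $U(2)$ acts as $SO(3)$. The squared norm of the diagonal of the rotated block is $\ip Xv^2+\ip Yv^2$, where $v$ ranges over the unit sphere. For a quadratic form on a sphere, the first- and second-order conditions for a maximum imply global maximality. So $\gamma(Q)=0$ at a second-order point.
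\end{proof}

\subsection{Second-order conditions}

\begin{lemma}\label{lem:second}
Let $Q$ be a second-order point.
\begin{enumerate}
\item For every Hermitian $G$, we have $\ip{[G,B]}{[G,D]}\ge0$.
\item Fix $i$ and let $w\in\C^n$ be supported on $\{j:d_j\ne d_i\}$. Let $b$ have the same support, with $b_j=v_jw_j$ and $v_j=\overline{(d_j-d_i)}/(d_j-d_i)$. Then
\begin{equation}\label{eq:ranktwo}
|e_i^*Hw|^2+|e_i^*Hb|^2\le2\|w\|^2+w^*Hw-b^*Hb.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta$ be diagonal and $\Omega$ skew-Hermitian. The normal matrices $X(t)=e^{-t\Omega}(D+t\Delta)e^{t\Omega}$ satisfy $\nF{B-X(t)}^2\ge f_A(Qe^{-t\Omega})\ge f_A(Q)-o(t^2)$. By \eqref{eq:dual},
\begin{equation}\label{eq:second}
\nF T^2+q_H(T)\ge0,\qquad T=\Delta+[D,\Omega].
\end{equation}
For $\Delta=0$, the coefficient of $t^2$ in $q_H(X(t))=0$ gives $q_H(T)=-\ip S{[T,\Omega]}=\ip{[S,\Omega]}T$. Taking $\Omega=\ii G$ proves the first item.

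For the second, let the only nonzero entries of $\Omega$ be $\Omega_{ji}=-\overline{\Omega_{ij}}=w_j/(d_j-d_i)$, and let $\Delta=ze_ie_i^*$. Then $T=ze_ie_i^*+we_i^*+e_ib^*$. With $\alpha=e_i^*Hw$ and $\beta=e_i^*Hb$, and since $H_{ii}=0$, \eqref{eq:second} reads
\[
|z|^2+2\Re\bigl(\bar z(\alpha-\bar\beta)\bigr)+2\|w\|^2+w^*Hw-b^*Hb\ge0.
\]
Minimizing over $z$ bounds $|\alpha-\bar\beta|^2$ by the right-hand side of \eqref{eq:ranktwo}. Replacing $w$ by $\ii w$ gives the same bound for $|\alpha+\bar\beta|^2$. The average of the two bounds is \eqref{eq:ranktwo}.
\end{proof}

For a set of indices $J$, let $H_J$ be the corresponding principal submatrix of $H$. The bound $|H_{ij}|\le1/2$ gives estimates of order $|J|$ for both quantities in the next proposition. The gain of a square root is what the later sections need.

\begin{proposition}\label{prop:H}
Let $Q$ be a second-order point and let $J$ be a nonempty set of indices.
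\begin{enumerate}
\item If the $d_j$, $j\in J$, are distinct, or if $N(Q)$ is locally nearest, then $\|H_J\|_2\le\frac12+\sqrt{2|J|}$.
\item For every $i$, we have $\sum_{j\in J}|H_{ji}|^2\le8\sqrt{|J|}$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $m=\|H_J\|_2$, and let $u$ be a unit eigenvector of $H_J$ with eigenvalue $\pm m$, extended by zeros. Suppose first that the $d_j$, $j\in J$, are distinct. Fix $i\in J$ and put $p_i=|u_i|^2$. If the eigenvalue is $-m$, take $w=u-u_ie_i$. Then
\[
e_i^*Hw=-mu_i,\qquad w^*Hw=-m+2mp_i,\qquad -b^*Hb\le m(1-p_i),
\]
so \eqref{eq:ranktwo} gives $m^2p_i\le2(1-p_i)+mp_i$. If the eigenvalue is $m$, choosing $w$ so that $b=u-u_ie_i$ gives the same inequality. Summing over $i\in J$ yields $m^2-m\le2(|J|-1)$, which implies the claim.

Suppose now that $N(Q)$ is locally nearest. Choose a unitary $U$ that commutes with $D$, acts only on the coordinates in $J$, and is such that the $d_j$ are distinct on the support of $U^*u$. Then $QU$ is a second-order point. Its multiplier is $U^*HU$, because the multiplier is the only solution of $[H,D]=S$ that vanishes where $d_i=d_j$. Apply the first case at $QU$, to the support of $U^*u$.

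2. Divide the unit circle into $m=\lceil\sqrt{|J|}\rceil$ equal arcs. Partition $\{j\in J:d_j\ne d_i\}$ into sets $J_1,\dots,J_m$ according to the arc containing $v_j$. Let $w$ be the restriction of $He_i$ to $J_a$. Then $e_i^*Hw=\|w\|^2$ and
\[
w^*Hw-b^*Hb=\sum_{j,l\in J_a}\bar w_jH_{jl}w_l(1-\bar v_jv_l)\le\frac\pi m|J_a|\,\|w\|^2.
\]
By \eqref{eq:ranktwo}, $\|w\|^2\le2+\pi|J_a|/m$. The sum over $a$ is at most $2m+\pi|J|/m\le8\sqrt{|J|}$.
\end{proof}

\section{How far from optimal can a local minimizer be?}\label{sec:ratio}

We begin with an auxiliary inequality. It shows that, at a poor stationary point, the multiplier itself provides a direction of negative curvature.

\begin{lemma}\label{lem:escape}
Let $D,M$ be normal and $H$ Hermitian. Put $s=s(H)$ and $Z=[H,D]$, and let $\varphi\ge\nF{D+Z-M}$. Then
\[
\nF Z^2+q_H(Z)\le-\nF Z^2+2(1+s)\varphi\nF Z+s\varphi^2.
\]
\end{lemma}

\begin{proof}
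Let $F=D+Z-M$. By \eqref{eq:chord}, $q_H(Z-F)=-2\ip Z{Z-F}$. Expanding gives
$2\nF Z^2+q_H(Z)=2\ip{Z+[H,Z]}F-q_H(F)$, and we conclude by the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:ratio}
Let $A\in\Cnn$, let $M$ be normal, and put $\eps=\nF{A-M}$. Suppose that every closed disc of radius $40\eps$ contains at most $k$ eigenvalues of $M$, counted with multiplicity. Then every locally nearest normal matrix $N$ satisfies
\[
\nF{A-N}\le\min\{9\sqrt n,\;21\sqrt k\}\,\eps.
\]
The same holds for $N=N(Q)$ if $Q$ is a second-order point and $Q^*AQ$ has distinct diagonal entries.
\end{theorem}

\begin{proof}
Assume $Q=I$, so that $N=D$ and $S=[H,D]$. Lemma~\ref{lem:second} with $G=H$ gives $\nF S^2+q_H(S)\ge0$. By Lemma~\ref{lem:escape}, $\nF S^2\le2(1+s)\eps\nF S+s\eps^2$ with $s=s(H)$, and therefore
\begin{equation}\label{eq:apost}
\nF S\le\bigl(2s(H)+\tfrac52\bigr)\eps\le\bigl(4\|H\|_2+\tfrac52\bigr)\eps.
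\end{equation}
We may thus assume $\eps>0$ and put $\rho=\nF S/\eps$. Proposition~\ref{prop:H} gives $\rho\le4\sqrt{2n}+9/2\le9\sqrt n$.

For the other bound, cover $\C$ by a grid of squares of side $\ell=16\sqrt2\,\eps$, shifted uniformly at random. Let $\widehat H$ retain the entries $H_{ij}$ for which $d_i$ and $d_j$ lie in the same square. The probability that they do not is at most $\sqrt2|d_i-d_j|/\ell$, so
\[
\nF{H-\mathbb E\widehat H}\le\sqrt2\,\nF S/\ell=\rho/16.
\]
Match the eigenvalues of $D$ and $M$ as in \eqref{eq:HW}, noting that $\nF{D-M}\le(\rho+1)\eps$. If $d_i$ lies in a given square and $r_i\le\ell$, then $\mu_i$ is within $\ell+\ell/\sqrt2<40\eps$ of its center. Each square therefore contains $d_i$ for at most $k+(\rho+1)^2\eps^2/\ell^2$ indices $i$. Applying Proposition~\ref{prop:H} to the diagonal blocks of $\widehat H$, we obtain
\[
\|H\|_2\le\mathbb E\|\widehat H\|_2+\frac\rho{16}\le\frac12+\sqrt{2k}+\frac{2\rho+1}{16}.
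\]
Substituting in \eqref{eq:apost} gives $\rho\le19/2+8\sqrt{2k}\le21\sqrt k$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:apost} holds at every second-order point. It gives the computable enclosure
$\sqrt{f_A(Q)}/(2s(H)+5/2)\le\nu(A)\le\sqrt{f_A(Q)}$.
\end{remark}

The order $\sqrt k$ cannot be improved, for any $2\le k\le n$.

\begin{example}\label{ex:sharp}
Let $m=\lfloor k/2\rfloor$ and $0<2h<\sqrt m$. Put
\[
u=\frac{e_1+\dots+e_m}{\sqrt m},\qquad v=\frac{e_{m+1}+\dots+e_{2m}}{\sqrt m},\qquad H=h(uv^*+vu^*).
\]
Let $D$ be any real diagonal matrix with distinct diagonal entries, and let $A=D+[H,D]$. Every $T$ as in \eqref{eq:second} has the form $X+\ii Y$, with $X$ Hermitian and $Y$ real diagonal. We have $q_H(T)=2\ip{[H,\ii Y]}X$ and
\[
\nF{[H,Y]}^2=\frac{2h^2}{m^2}\sum_{i\le m<j\le2m}(Y_{ii}-Y_{jj})^2\le\frac{4h^2}m\nF Y^2.
\]
Hence $\nF T^2+q_H(T)\ge(1-2h/\sqrt m)\nF T^2$. By \eqref{eq:dual} along the curves $N(e^{-t\Omega})$, the class of $I$ is a stationary point of $f_A$ with positive definite Hessian on $\mathcal F_n$. So $D$ is locally nearest.

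Now let $D$ tend to $D_0=I_m\oplus(-I_m)\oplus D_1$, where $D_1$ is diagonal with entries $1000j$, $j=1,\dots,n-2m$. Then $A-D$ tends to $2h(vu^*-uv^*)$, whose Frobenius norm is $2\sqrt2\,h$. The matrix
\[
M=D_0-(uu^*-vv^*)+2h(vu^*-uv^*)
\]
is the direct sum of a skew-Hermitian matrix on $\operatorname{span}\{u,v\}$ and a Hermitian matrix on its orthogonal complement. Thus $M$ is normal, and $\eps=\nF{A-M}\to\sqrt2$. For $D$ near $D_0$, a disc of radius $40\eps$ contains at most $2m\le k$ eigenvalues of $M$. Finally $\nF{A-D}/\eps\to2h$, which can be arbitrarily close to $\sqrt{\lfloor k/2\rfloor}$.

Nondegenerate minimizers persist under perturbation, so such ratios occur on open sets of inputs. In particular, the supremum of $\nF{A-N}/\nu(A)$ over nonnormal $A\in\Cnn$ and locally nearest $N$ lies between $\sqrt{\lfloor n/2\rfloor}$ and $9\sqrt n$.
\end{example}

\section{Uniqueness of the local minimizer}\label{sec:unique}

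We call $f_A$ \emph{benign} if $A$ has a unique nearest normal matrix $N$, the eigenvalues of $N$ are distinct, and $N(Q)=N$ for every second-order point $Q$. In this case $N$ is the only locally nearest normal matrix, and $f_A$ has exactly $n!$ local minimizers on $\mathcal F_n$, which differ by the order of the columns. At every other stationary point the Hessian has a negative eigenvalue.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every $n$, if $M\in\Cnn$ is normal with distinct eigenvalues and $\|A-M\|_2\le c\,\gap(M)$, then $f_A$ is benign.
\end{theorem}

\begin{remark}
The constant $c$ cannot be replaced by a function of $n$ that tends to infinity. In Example~\ref{ex:sharp}, take $m=2$ and $1<2h<\sqrt2$, and obtain $D$ from $D_0$ by a fixed small change of its first four diagonal entries. Then $D$ is locally nearest but not nearest, and $\|A-D\|_2/\gap(D)$ is the same for all $n\ge4$.
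\end{remark}

The proof has three steps. We first compare an arbitrary second-order point with a stationary point whose multiplier is small; this already gives a certificate with an explicit constant. We then construct such a stationary point under the hypothesis of Theorem~\ref{thm:main}. The construction controls its residual only in a norm weaker than the spectral norm, and the last step makes up for this by means of Proposition~\ref{prop:H}.

\subsection{Comparing two stationary points}

Suppose that
\begin{equation}\label{eq:ref}
A=N+W,\qquad W=[K,N],\qquad N\text{ normal},\qquad K=K^*,\qquad\|K\|_2<\tfrac12.
\end{equation}
By \eqref{eq:dual}, $N$ is the unique nearest normal matrix. Let $Q$ be any second-order point, with multiplier $H$, and change basis so that $Q=I$. Define
\begin{equation}\label{eq:EG}
E=D-N=W-S,\qquad G=H-K+\diag(K),\qquad\widetilde W=2W+[K,W].
\end{equation}
Our goal is to show that $E=0$. The matrix $G$ is Hermitian with zero diagonal, $|G_{ij}|\le\frac12+\|K\|_2$, and
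\begin{equation}\label{eq:GD}
[G,D]=S-W-[K,E]=-E-[K,E].
\end{equation}
The multiplier $H$ may be large. The point of Lemma~\ref{lem:compare} is that $G$ enters only through a commutator with the small matrix $\widetilde W$.

\begin{lemma}\label{lem:compare}
We have $(1-2\|K\|_2)\nF E\le\nF{[G,\widetilde W]}$.
\end{lemma}

\begin{proof}
Since $D$ and $N$ are normal, $0=q_G(D)-q_G(N)=\ip{[G,D+N]}E$. Together with \eqref{eq:GD}, this gives
\begin{equation}\label{eq:c1}
\ip{[G,A]}E=-\ip{[G,D]}E+\ip{[G,W]}E=\nF E^2+q_K(E)+\ip{[G,E]}W.
\end{equation}
Let $\Omega=[K,G]$, which is skew-Hermitian. Then $\ip{[\Omega,N]}N=0$, and $\ip{[\Omega,N]}W=0$ by \eqref{eq:chord}. Thus $\ip{[\Omega,N]}A=0$. In the same way $\ip{[\Omega,D]}A=0$, and so $\ip{[\Omega,E]}A=0$. By the Jacobi identity $[\Omega,E]=[K,[G,E]]-[G,[K,E]]$, this means that
\begin{equation}\label{eq:c2}
\ip{[G,A]}{[K,E]}=\ip{[G,E]}{[K,A]}=\ip{[G,E]}{W+[K,W]}.
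\end{equation}
Add \eqref{eq:c1} and \eqref{eq:c2}, and use \eqref{eq:GD} and Lemma~\ref{lem:second}:
\[
0\ge-\ip{[G,A]}{[G,D]}=\nF E^2+q_K(E)+\ip E{[G,\widetilde W]}.
\]
The statement follows from $|q_K(E)|\le2\|K\|_2\nF E^2$.
\end{proof}

Equation \eqref{eq:GD} controls $G_{ij}$ only when $d_i$ and $d_j$ are far apart. To count the remaining pairs, we use that the spectrum is planar. By comparing areas,
\begin{equation}\label{eq:area}
\text{a closed disc of radius $t$ contains at most $(1+2t/\delta)^2$ points of a $\delta$-separated set.}
\end{equation}

\begin{lemma}\label{lem:pack}
Let $N$ be normal with $\gap(N)\ge\delta>0$, let $D$ be diagonal, and let $G$ have zero diagonal and entries of modulus at most $g$. Then
\[
\delta^2\nF G^2\le9\nF{[G,D]}^2+98g^2\nF{D-N}^2.
\]
\end{lemma}

\begin{proof}
The entries with $|d_i-d_j|>\delta/3$ are accounted for by the first term. In the notation of \eqref{eq:HW}, suppose that $i\ne j$, $|d_i-d_j|\le\delta/3$ and $r_j\le r_i$. Then $\delta\le|\mu_i-\mu_j|\le\delta/3+2r_i$, so $r_i\ge\delta/3$ and $|\mu_j-d_i|\le2r_i$. For given $i$, there are at most $(1+4r_i/\delta)^2\le49r_i^2/\delta^2$ such $j$. Hence at most $98\nF{D-N}^2/\delta^2$ ordered pairs $i\ne j$ satisfy $|d_i-d_j|\le\delta/3$.
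\end{proof}

\begin{theorem}\label{thm:cert}
Let $Q_0$ be a stationary point of $f_A$ such that $N=N(Q_0)$ has distinct eigenvalues and $\|A-N\|_2\le\gap(N)/50$. Then $f_A$ is benign and $N$ is the nearest normal matrix.
\end{theorem}

\begin{proof}
Put $\delta=\gap(N)$ and $W=A-N$. In the basis $Q_0$, let $K$ be the solution of $[K,N]=W$ with zero diagonal. Stationarity says that $K$ is Hermitian \cite[Remark 2.9]{NZ}.

If the spectra of two normal matrices $N_1,N_2$ are at distance at least $\delta$, then $\delta\|X\|_2\le2.91\|N_1X-XN_2\|_2$ for all $X$ \cite{BDK,BDM}. For every diagonal orthogonal projection $P$, the matrix $PK(I-P)+(I-P)KP$ therefore has spectral norm at most $2.91/50$. Its average over all such $P$ is $K/2$. Hence $\|K\|_2\le0.12$, and \eqref{eq:ref} holds.

For any second-order point, Lemma~\ref{lem:pack} and \eqref{eq:GD} give
\[
\delta\nF G\le(9\cdot1.24^2+98\cdot0.62^2)^{1/2}\nF E\le7.2\nF E.
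\]
Also $\|\widetilde W\|_2\le2.24\,\delta/50$. By Lemma~\ref{lem:compare}, $0.76\nF E\le2\|\widetilde W\|_2\nF G\le0.65\nF E$, so $E=0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:cert} applies whenever $\eps=\nF{A-M}\le\gap(M)/53$ for a normal $M$ with distinct eigenvalues. Indeed, a nearest normal matrix $N$ satisfies $\|A-N\|_2\le\eps$ and, by \eqref{eq:HW}, $\gap(N)\ge\gap(M)-2\sqrt2\,\eps$.
\end{remark}

\subsection{A stationary point with a small multiplier}

To construct \eqref{eq:ref} from a bound on $\|A-M\|_2$, we will split the solution $Y$ of a commutator equation into its Hermitian and skew-Hermitian parts. The obstacle is that $\|[Y^*,M]\|_2$ is not bounded by a fixed multiple of $\|[Y,M]\|_2$; see \cite{AP}. We therefore introduce a weaker norm in which such a bound does hold.

In this subsection $M$ is diagonal, with entries $\mu_i$ and $\gap(M)=1$. Put $\theta=1/6$. For $x\in\C^n$ and $z\in\C$ let $\|x\|_z=\|x\|+\|(M-zI)x\|$, and define
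\[
\tn X:=\sup_{x\ne0,\;z\in\C}\frac{\max\{\|Xx\|,\|X^*x\|\}}{\|x\|^{1-\theta}\,\|x\|_z^\theta}.
\]
This norm is invariant under similarity by diagonal unitary matrices. It satisfies $\|\diag(X)\|_2\le\tn X\le\|X\|_2$, where the first inequality follows by taking $x=e_i$ and $z=\mu_i$. The proof of Lemma~\ref{lem:norm} uses the Fourier representation of Schur multipliers as in \cite{BDM}, and a dyadic decomposition as in \cite{APPS}.

\begin{lemma}\label{lem:norm}
Let $X,Y,L\in\Cnn$.
\begin{enumerate}
\item If $Y^*=\pm Y$, then $\tn{[Y,X]}\le2\bigl(\|Y\|_2+\tn{[Y,M]}\bigr)\tn X$.
\item If $\diag(Y)=0$, then $\|Y\|_2+\tn{[Y^*,M]}\lesssim\tn{[Y,M]}$.
\item If $L^*=L$, then $\nF{[L,X]}\le2\tn X\,\nF L^{1-\theta}\bigl(\nF L+\nF{[L,M]}\bigr)^\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $a=\|Y\|_2+\tn{[Y,M]}$. Then $\|Yx\|\le a\|x\|$ and $\|Yx\|_z\le\|Y\|_2\|x\|_z+\|[Y,M]x\|\le a\|x\|_z$. Hence $\tn{XY}$ and $\tn{YX}$ are at most $a\tn X$.

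2. Let $X=[Y,M]$ and assume $\tn X=1$. For a smooth function $\psi$ on $\C$ supported in $|\zeta|\le2$, and for $r\ge1$, let $X^{\psi,r}$ have entries $\psi((\mu_j-\mu_i)/r)X_{ij}$. We claim that
\begin{equation}\label{eq:band}
\|X^{\psi,r}\|_2\le C_\psi r^\theta,
\end{equation}
with $C_\psi$ depending only on $\psi$. Write $\psi(\zeta)=\int_\C\hat\psi(\xi)e^{\ii\Re(\bar\xi\zeta)}d\xi$ with $\hat\psi$ integrable. Then $X^{\psi,r}=\int\hat\psi(\xi)U_\xi^*XU_\xi\,d\xi$ for diagonal unitary matrices $U_\xi$, so $\tn{X^{\psi,r}}\le\|\hat\psi\|_{L^1}$. Partition the indices according to a grid of squares of side $2r$. Each block row and block column of $X^{\psi,r}$ has at most nine nonzero blocks. Taking for $z$ the center of a square shows that each block has spectral norm at most $(3r)^\theta\|\hat\psi\|_{L^1}$. This proves \eqref{eq:band}.

Fix a smooth $\chi$ supported in $1/2\le|\zeta|\le2$, with $\sum_{p\ge0}\chi(2^{-p}\zeta)=1$ for $|\zeta|\ge1$. Let $Y_p$ have entries $\chi(2^{-p}(\mu_j-\mu_i))Y_{ij}$, so that $Y=\sum_{p\ge0}Y_p$. Apply \eqref{eq:band} to $\chi(\zeta)/\zeta$, $\chi(\zeta)$ and $\chi(\zeta)\bar\zeta/\zeta$ to obtain
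\[
2^p\|Y_p\|_2+\|[Y_p,M]\|_2+\|[Y_p,M^*]\|_2\lesssim2^{\theta p}.
\]
In particular $\|Y\|_2\lesssim1$.

Now fix a unit vector $x$ and $z\in\C$, and put $r=\|x\|_z$. Split $Y=Y'+Y''$ with $Y'=\sum_{2^p\le r}Y_p$. Summing geometric series,
\[
\|[Y',M]\|_2+\|[Y',M^*]\|_2+r\|Y''\|_2\lesssim r^\theta.
\]
Because $M-zI$ is normal, for any matrix $V$ both $\|[V,M]x\|$ and $\|[V,M^*]x\|$ differ from $\|(M-zI)Vx\|$ by at most $r\|V\|_2$. Apply this to $V=Y''$ and to $V=(Y'')^*$. Together with the last display, it gives
\[
\|[Y,M^*]x\|\lesssim\|[Y,M]x\|+r^\theta,\qquad\|[Y^*,M]x\|\lesssim\|[Y^*,M^*]x\|+r^\theta.
\]
Both right-hand sides are at most $2r^\theta$, since $\tn X=1$. Thus $\tn{[Y^*,M]}\lesssim1$.

3. Apply the definition to $x=Le_j$ and $z=\mu_j$, for which $(M-zI)x=[M,L]e_j$. Sum the squares over $j$ and use the inequalities of H\"older and Minkowski. This bounds both $\nF{XL}$ and $\nF{X^*L}=\nF{LX}$ by half of the stated quantity.
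\end{proof}

\begin{proposition}\label{prop:exist}
If $\eps=\|A-M\|_2$ is smaller than a suitable absolute constant, then $A$ has a representation \eqref{eq:ref} with $\gap(N)\ge1/2$ and $\|K\|_2\le1/4$, such that
\begin{equation}\label{eq:sob}
\nF{[L,\widetilde W]}\lesssim\eps\,\nF L^{5/6}\bigl(\nF L+\nF{[L,N]}\bigr)^{1/6}\quad\text{for all Hermitian }L.
\end{equation}
\end{proposition}

\begin{proof}
Let $F=A-M$. Every matrix $X$ can be written uniquely as $X=\Delta+[K+\Omega,M]$, where $\Delta$ is diagonal, and $K=K^*$ and $\Omega=-\Omega^*$ have zero diagonal. These three matrices depend $\R$-linearly on $X$. By the second item of Lemma~\ref{lem:norm},
\[
\|\Delta\|_2+\|K\|_2+\|\Omega\|_2+\tn{[K,M]}+\tn{[\Omega,M]}\lesssim\tn X.
\]
By the first item, the operator norms of $\ad_K$ and $\ad_\Omega$ with respect to $\tn\cdot$ are also $\lesssim\tn X$. Expanding the exponentials shows that the equation
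\begin{equation}\label{eq:fix}
e^{-\Omega}Ae^{\Omega}=M+\Delta+[K,M+\Delta]
\end{equation}
is equivalent to $X=\Phi(X)$, where
\[
\Phi(X):=F-[K,\Delta]+\sum_{p\ge1}(-\ad_\Omega)^p\left(\frac F{p!}-\frac{[\Omega,M]}{(p+1)!}\right).
\]
We have $\tn{\Phi(0)}=\tn F\le\eps$. Every other term is multilinear of degree at least two in $X$ and $F$. By the bounds above, $\Phi$ has Lipschitz constant $\lesssim\eps$ on the ball $\tn X\le2\eps$. For small $\eps$ it is a contraction of this ball into itself, so \eqref{eq:fix} has a solution there.

Thus $e^{-\Omega}Ae^\Omega$ has the form \eqref{eq:ref}, with $N=M+\Delta$ and $\|\Delta\|_2+\|K\|_2+\tn W+\tn{\widetilde W}\lesssim\eps$. The third item of Lemma~\ref{lem:norm} gives \eqref{eq:sob}, because $\nF{[L,M]}\le\nF{[L,N]}+2\|\Delta\|_2\nF L$. All the assertions are invariant under unitary similarity, so they transfer to $A$.
\end{proof}

\subsection{Proof of the main theorem}

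Take $N$ and $K$ from Proposition~\ref{prop:exist}, and take any second-order point. Define $E$ and $G$ by \eqref{eq:EG}, and put $\eta=\nF E$. By \eqref{eq:GD} and Lemma~\ref{lem:pack},
\begin{equation}\label{eq:Gbasic}
\nF G+\nF{[G,D]}\lesssim\eta.
\end{equation}
We cannot simply put $L=G$ in \eqref{eq:sob}, since $[G,N]=[G,D]-[G,E]$ and $\|G\|_2$ may be large. Lemma~\ref{lem:tail} shows that the large eigenvalues of $G$ are rare.

\begin{lemma}\label{lem:tail}
For every $\lambda\ge1$ there is a Hermitian $G'$ with $\|G'\|_2\le\lambda$ and $\nF{G-G'}\lesssim\eta\lambda^{-1/4}$.
\end{lemma}

\begin{proof}
If $\lambda<81$, take $G'=0$. Otherwise let $\ell=\sqrt\lambda/9\ge1$. Let $\mu_i$ now denote the eigenvalues of $N$, matched with the $d_i$ as in \eqref{eq:HW}. Let $G'$ retain the entries $G_{ij}$ with $|d_i-d_j|\le\ell$ and $r_i,r_j\le\ell$. For such an entry $|\mu_j-d_i|\le2\ell$. By \eqref{eq:area}, each row of $G'$ has at most $(1+8\ell)^2\le\lambda$ nonzero entries. Their moduli are at most $1$, so $\|G'\|_2\le\lambda$.

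By \eqref{eq:Gbasic}, the entries with $|d_i-d_j|>\ell$ contribute $\lesssim\eta^2/\ell^2$ to $\nF{G-G'}^2$. Up to transposition, every remaining entry has $r_i>\ell$ and
\[
j\in J_i:=\{j:|d_i-d_j|\le\ell,\ r_j\le r_i\}.
\]
Here $|\mu_j-d_i|\le2r_i$, so $|J_i|\le81r_i^2$. The second item of Proposition~\ref{prop:H} gives
\[
\sum_{j\in J_i}|G_{ij}|^2\le16\sqrt{|J_i|}+2\|K\|_2^2\lesssim r_i\le r_i^2/\ell.
\]
Summing over $i$, we obtain $\nF{G-G'}^2\lesssim\eta^2/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By scaling and a unitary similarity, we may assume that $M$ is diagonal and $\gap(M)=1$. For small $c$ we are then in the setting above, with $\eps\le c$, and it remains to prove that $\eta=0$.

Let $\kappa_\lambda(t)=\max\{-\lambda,\min\{t,\lambda\}\}$. Write $G$ as the finite sum $\sum_{p\ge0}G_p$, where
\[
G_0=\kappa_1(G),\qquad G_p=(\kappa_{2^p}-\kappa_{2^{p-1}})(G)\quad(p\ge1).
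\]
Clearly $\|G_p\|_2\le2^p$. By \eqref{eq:HW}, $\kappa_\lambda(G)$ is nearest to $G$ in the Frobenius norm among the Hermitian matrices of spectral norm at most $\lambda$. Since $\nF{G_p}\le\nF{G-\kappa_{2^{p-1}}(G)}$ for $p\ge1$, Lemma~\ref{lem:tail} and \eqref{eq:Gbasic} give
\[
\nF{G_p}\lesssim2^{-p/4}\eta\qquad(p\ge0).
\]
Each $G_p$ is a $1$-Lipschitz function of $G$. Comparing entries in an eigenbasis of $G$ shows that $\nF{[G_p,D]}\le\nF{[G,D]}$. Therefore
\[
\nF{[G_p,N]}\le\nF{[G,D]}+2\|G_p\|_2\,\eta\lesssim2^p\eta.
\]
Now apply Lemma~\ref{lem:compare}, and then \eqref{eq:sob} to each $G_p$:
\[
\frac\eta2\le\sum_{p\ge0}\nF{[G_p,\widetilde W]}\lesssim\eps\eta\sum_{p\ge0}2^{-5p/24}\,2^{p/6}\lesssim\eps\eta.
\]
If $c$ is small enough, this forces $\eta=0$.
\end{proof}

\section{The real case}\label{sec:real}

For real $A$ one often wants a nearest \emph{real} normal matrix. Uniqueness reduces this task to the complex one.

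\begin{corollary}\label{cor:real}
Let $A\in\R^{n\times n}$ satisfy the hypothesis of Theorem~\ref{thm:main} or of Theorem~\ref{thm:cert}. For every second-order point $Q\in U(n)$ of $f_A$, the matrix $N(Q)$ is real, and it is the unique nearest real normal matrix to $A$.
\end{corollary}

\begin{proof}
The matrix $N(Q)$ is the unique nearest normal matrix. Its complex conjugate is normal and equally close to $A$, so the two coincide.
\end{proof}

The optimization must be carried out over $U(n)$, as the next example shows.

\begin{example}
Let $A=[1]\oplus\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, which is normal with $\gap(A)=\sqrt2$. For $n=3$, the objective on $O(n)$ of \cite[Section 4]{NZ} is the squared off-diagonal norm of $B=Q^TAQ$ whenever $|B_{11}-B_{22}|\ge|B_{12}-B_{21}|$. This holds near $Q=I$. There the objective is at least $\nF{(A-A^T)/2}^2=2$, with equality at $I$. Thus $I$ is a local minimizer, although the global minimum is $0$.
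\end{example}

\section{Algorithmic aspects}\label{sec:alg}

\subsection{Second-order methods}

Let $(Q_j)$ be a sequence along which the gradient of $f_A$ tends to zero and the smallest eigenvalue of the Hessian has nonnegative limit inferior. Riemannian trust-region methods whose subproblem solver exploits negative curvature produce such points from any start \cite{BAC}. Every accumulation point of $(Q_j)$ is a second-order point. By compactness, under the hypothesis of Theorem~\ref{thm:main}, $N(Q_j)$ converges to the nearest normal matrix.

For example, let $A=M+\sigma\Gamma$, where $\Gamma$ has independent standard complex Gaussian entries. Since $\|\Gamma\|_2\le3\sqrt n$ with probability tending to $1$, the hypothesis holds with such probability for $\sigma\le c\,\gap(M)/(3\sqrt n)$.

\subsection{A Jacobi-type method with a global linear rate}

On a smaller neighborhood we can also give a rate. Add two candidate steps to the classical plane rotations: given $Q$, let $Q_+$ minimize $f_A$ among all plane rotations of $Q$ and the two matrices
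\[
Qe^{\pm\ii\tau H},\qquad\tau=n^{-3/2},
\]
with $H=H(Q)$ from \eqref{eq:H}. One step requires $O(n^2)$ problems of size $2\times2$, one matrix exponential, and a few matrix products.

\begin{theorem}\label{thm:alg}
Suppose that $\nF{A-M}\le\gap(M)/200$ for some normal $M$. Then, for every $Q\in U(n)$,
\[
f_A(Q_+)-\nu(A)^2\le\Bigl(1-\frac1{400n^4}\Bigr)\bigl(f_A(Q)-\nu(A)^2\bigr).
\]
\end{theorem}

\begin{proof}
Assume $Q=I$. Put $\eps=\nF{A-M}$, $\sigma=\nF S$, $Z=[H,D]$, $R=S-Z$ and $s=s(H)$. Since $H$ has zero diagonal and $|H_{ij}|\le1/2$, we have $1+s\le n$. If $\nF R\ge\sigma/(20n)$, Lemma~\ref{lem:pair} gives $\gamma(Q)\ge\sigma^2/(400n^4)$, and we are done. Otherwise $\frac{39}{40}\sigma\le\nF Z\le\frac{41}{40}\sigma$, and there are two cases.

Suppose first that $9(1+s)\eps\le\sigma$. Then $\varphi:=\eps+\nF R$ satisfies $(1+s)\varphi\le(\frac19+\frac1{20})\sigma\le\nF Z/6$. Decompose $D=\sum_\lambda D_\lambda$ along the eigenspaces of $\ad_H$. Then $Z=\sum\lambda D_\lambda$, and the normal matrices $X(t)=e^{\ii tH}De^{-\ii tH}$ satisfy $X(t)-D=\sum(e^{\ii t\lambda}-1)D_\lambda$. Average \eqref{eq:dual} over $X=X(\pm\tau)$, and use $|1-\cos u|\le u^2/2$ and $|2-2\cos u-u^2|\le u^4/12$:
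\begin{align*}
f_A(Q_+)-\sigma^2&\le\sum_\lambda(1+\lambda)(2-2\cos\tau\lambda)\nF{D_\lambda}^2+\tau^2s\nF R\nF Z\\
&\le\tau^2\bigl(\nF Z^2+q_H(Z)+\tfrac1{12}\nF Z^2+\tfrac16\nF Z^2\bigr).
\end{align*}
By Lemma~\ref{lem:escape}, $\nF Z^2+q_H(Z)\le(-1+\frac13+\frac1{36})\nF Z^2$. The decrease is therefore at least $\nF Z^2/(3n^3)\ge\sigma^2/(400n^4)$.

Suppose instead that $\sigma<9(1+s)\eps$. Then $\eps>0$, and hence $\gap(M)>0$. Apply Lemma~\ref{lem:pack} with $G=H$, $N=M$ and $g=1/2$. Since $\nF{D-M}\le\sigma+\eps$, it gives
\[
s\le\sqrt2\nF H\le\frac{9(\sigma+\eps)}{\gap(M)}\le\frac{9(10+9s)}{200}.
\]
Hence $s<4/5$. By \eqref{eq:dual}, $\nu(A)^2\ge\sigma^2-\nF R^2/(1-s)$. Thus $\sigma^2-\nu(A)^2\le5n^2\gamma(Q)$, and a plane rotation achieves the required decrease.
\end{proof}

\section{Conclusions}\label{sec:concl}

We proved that the nearest normal matrix problem has a single local minimizer on a spectral-norm ball around every normal matrix with distinct eigenvalues. The radius is a fixed multiple of the eigenvalue gap, whatever the dimension. For arbitrary inputs, the worst-case loss at a local minimizer has the order of the square root of the size of the largest eigenvalue cluster.

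We have not computed the constant in Theorem~\ref{thm:main}. The value given by the proof is small, so Theorem~\ref{thm:cert} is the statement to use in practice. It remains open whether uniqueness persists under Gaussian noise well above the level $\gap(M)/\sqrt n$, and whether a polynomial rate like that of Theorem~\ref{thm:alg} holds on the whole neighborhood of Theorem~\ref{thm:main}.

\end{document}
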